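# A Short Convergence Proof for SVRG with Stabilized Barzilai-Borwein Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinal embedding leads to a non-convex finite-sum problem, for which Ma et al. (2018) proposed the algorithm SVRG-SBB and gave an $\mathcal O(1/T)$ rate of convergence to a stationary point. Their proof imports a Lyapunov analysis whose weights must be defined recursively, tuned and then estimated. We give a short, self-contained proof with no Lyapunov function and no tuning parameter. It rests on one recursion for the squared distance to the snapshot divided by the number of steps taken. We recover both parts of the theorem with a better constant, and drop both the bounded-gradient assumption and one of the two conditions on the epoch length.

## Introduction

In ordinal embedding, one receives answers to questions such as *"Is object $i$ closer to $j$ than $l$ is to $k$?"* and seeks points in a low-dimensional space that reproduce them. The problem goes back to Shepard (1962) and Kruskal (1964). Optimizing over the points directly gives a non-convex objective with one term per comparison, which suits stochastic methods.

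The stochastic variance reduced gradient (SVRG) method is due to Johnson and Zhang (2013). For strongly convex objectives, Tan et al. (2016) equipped it with the step size of Barzilai and Borwein (1988), called BB below. Ma et al. (2018) stabilized this step size for non-convex objectives, obtaining SVRG-SBB. Their convergence theorem uses one sample per step and a fixed epoch length $m$. It permits steps of order $1/(Lm^{2/3})$, where $L$ is the smoothness constant.

Several analyses of non-convex SVRG are known. Reddi et al. (2016) use a Lyapunov function whose weights obey a backward recursion with a free parameter. Ma et al. (2018) quote that analysis, choose the parameter, solve the recursion, bound the solution by an exponential inequality, and check that the resulting descent coefficients are positive. Their journal version (Ma et al. 2019) keeps the Lyapunov approach. Allen-Zhu and Hazan (2016) bound the total variance of an epoch, using sub-epochs and a modified snapshot. Lei et al. (2017) change the algorithm by making the epoch length random. Li and Li (2018; 2022) avoid the Lyapunov function, but with one sample per step their argument reaches only steps of order $1/(Lm)$. The recent short proof of Lodhi (2026) concerns the strongly convex case. Among these, only the Lyapunov argument covers the theorem in question.

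Our proof builds on ideas from this literature. Telescoping the squared distance to the snapshot with weights of order $1/t$ comes from Li and Li (2018). Separating the noise of a step from its mean is standard; see Reddi et al. (2016) and the drift bounds of Karimireddy et al. (2020). Absorbing an epoch's variance into its own bound appears in Allen-Zhu and Hazan (2016). Our contributions are as follows:

- We show that the $1/t$ telescoping, applied only to the mean of each step, covers the whole range of step sizes in a few lines.
- We deduce the theorem of Ma et al. (2018) in a stronger form, including its second part on nonsingular Hessians, without quoting any convergence result.
- We make explicit three conventions that the original statement leaves implicit, and show that it fails without them.

## Stochastic Ordinal Embedding

### A. Problem Description

Let the rows of $X\in\mathbb R^{n\times d}$ be the embedded points, and let $f_i(X)$ be the loss on the $i$-th of $N$ comparisons. The problem is

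$$
\min_X\ F(X):=\frac1N\sum_{i=1}^N f_i(X).
$$

The form of the losses plays no role below. Norms and inner products are those of Frobenius.

### B. Smoothness

We assume throughout that each $\nabla f_i$ is $L$-Lipschitz, with $L>0$, and that $F$ has a minimizer $X^*$. Then $\nabla F$ is $L$-Lipschitz, and integration along a segment gives

$$
F(Y)\le F(X)+\langle\nabla F(X),Y-X\rangle+\frac L2\|Y-X\|^2. \tag{1}
$$

Taking $Y=X-\nabla F(X)/L$ yields

$$
\frac1{2L}\|\nabla F(X)\|^2\le F(X)-F(X^*). \tag{2}
$$

## SVRG with Stabilized BB Step Size

### A. Motivation

The variance of an SVRG step is controlled by the squared distance to the snapshot. To follow this distance we use the Cauchy-Schwarz inequality in the form

$$
\frac{\|u+w\|^2}{t+1}\le\frac{\|u\|^2}{t}+\|w\|^2,\qquad t\ge1. \tag{3}
$$

Think of $u$ as the displacement after $t$ steps. If $w$ is the whole next step, its variance enters the right side with weight $1$. If the noise is first split off by orthogonality and $w$ is only the mean of the step, the variance enters with weight $1/(t+1)$. This saving raises the admissible step size from order $1/(Lm)$ to order $1/(Lm^{2/3})$.

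### B. Stabilized BB Step Size

**Algorithm 1 (SVRG-SBB; Ma et al. 2018).** The inputs are $\epsilon\ge0$, integers $m,S\ge1$, a step size $\eta_0>0$ and a point $\tilde X^0$. For $s=0,\dots,S-1$:

1. If $s>0$, set
$$
\eta_s=\frac1{m(|c_s|+\epsilon)},\qquad
c_s=\frac{\langle\tilde X^s-\tilde X^{s-1},\nabla F(\tilde X^s)-\nabla F(\tilde X^{s-1})\rangle}{\|\tilde X^s-\tilde X^{s-1}\|^2}. \tag{4}
$$
2. Set $X_0^s=\tilde X^s$. For $t=0,\dots,m-1$, draw a fresh uniform index $i_t\in\{1,\dots,N\}$ and set
$$
X_{t+1}^s=X_t^s-\eta_s\big(\nabla f_{i_t}(X_t^s)-\nabla f_{i_t}(\tilde X^s)+\nabla F(\tilde X^s)\big).
$$
3. Set $\tilde X^{s+1}=X_m^s$.

The output $X_{\rm out}$ is drawn uniformly from the $T=mS$ iterates $X_t^s$ with $1\le t\le m$.

If $\tilde X^s=\tilde X^{s-1}$, then (4) is undefined and we keep $\eta_s=\eta_{s-1}$. A *run* is a realization of all the sampled indices. There are finitely many runs, so every expectation below is a finite sum.

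### C. Convergence Results

Write $\Delta=F(\tilde X^0)-F(X^*)$.

**Theorem 1.** *Consider either of the following cases.*

*(i) $\epsilon>0$. Put $\lambda=\epsilon$.*

*(ii) $\epsilon\ge0$, $F$ is $C^2$, and at every $X$ all eigenvalues of $\nabla^2F(X)$ have magnitude at least $\mu>0$. Put $\lambda=\epsilon+\mu$.*

*Suppose that $\eta_0\le1/(m\lambda)$ and*

$$
m\ge\frac{L^2}{\lambda^2}\Big(1+\frac{2L}{\lambda}\Big). \tag{5}
$$

*Then the random variable $\Gamma=\frac12\min_{0\le s<S}\eta_s$ satisfies*

$$
\mathbb E\big[\Gamma\,\|\nabla F(X_{\rm out})\|^2\big]\le\frac\Delta T. \tag{6}
$$

*In particular, if $\gamma_S$ is the least value of $\Gamma$ over all runs, then*

$$
\mathbb E\|\nabla F(X_{\rm out})\|^2\le\frac{\Delta}{T\gamma_S},
\qquad
\gamma_S\ge\frac12\min\Big\{\eta_0,\frac1{m(L+\epsilon)}\Big\}. \tag{7}
$$

This contains Theorem 1 of Ma et al. (2018). That theorem assumes that $\nabla F$ is bounded and that

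$$
m>\frac1\lambda\max\Big\{\frac{L^2}{\lambda}\Big(1+\frac{2L}\lambda\Big),\ 1+\sqrt{1+\frac{8L^3}{\lambda}}\Big\}. \tag{8}
$$

It asserts the rate in (7) for some positive constant satisfying

$$
\gamma_S\ge\min_s\phi(\eta_s),\qquad
\phi(\eta)=\eta\Big[\frac12-\eta\big(1+4(m-1)L^3\eta^2\big)\Big]. \tag{9}
$$

The first entry of the maximum in (8) already gives (5). Our constant satisfies (9) because $\eta/2>\phi(\eta)$. Case (ii) is the second part of their theorem, including the choice $\epsilon=0$. When $\mu=0$, that part is case (i).

The comparison uses three conventions.

- **(a)** The constant $L$ applies to each $\nabla f_i$. The original proof needs this to invoke Reddi et al. (2016), and Ma et al. (2019) state it explicitly.
- **(b)** The input $\eta_0$ obeys the same upper bound as the later step sizes. The original proof also uses this.
- **(c)** Since $\gamma_S$ is a constant and the step sizes are random, the minimum in (9) ranges over runs as well as epochs. The realized step sizes may instead be kept inside the expectation, as in (6).

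The supplementary material shows that the original statement is false if any one of these is dropped. It also shows that asking for a continuous Hessian in (ii) excludes no case of that statement.

Theorem 1 follows from a lemma about a single epoch.

**Lemma 1.** *Let $X_0,\dots,X_m$ be the iterates of one epoch with a fixed snapshot $X_0$ and a fixed step size $\eta>0$. If $a=L\eta$ satisfies*

$$
ma^2+2m^2a^3\le1, \tag{10}
$$

*then*

$$
\mathbb EF(X_m)\le F(X_0)-\frac\eta2\,G,\qquad\text{where } G=\sum_{t=0}^{m-1}\mathbb E\|\nabla F(X_t)\|^2 .
$$

Both proofs are given in full in the supplementary material.

## Conclusions

The convergence theorem for SVRG-SBB follows from the smoothness inequality and one recursion for the normalized distance to the snapshot. The BB rule enters only through bounds on the step size. Lemma 1 therefore applies equally to any rule that fixes a step size satisfying (10) at the start of each epoch.

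# Supplementary Materials

## Proof of Lemma 1

Write the update as $X_{t+1}=X_t-\eta(g_t+e_t)$ with $g_t=\nabla F(X_t)$, and set

$$
q_0=0,\qquad q_t=\frac{\mathbb E\|X_t-X_0\|^2}{\eta^2\,t}\quad(1\le t\le m),\qquad Q=\max_t q_t .
$$

Given the past, $e_t$ equals $\nabla f_{i_t}(X_t)-\nabla f_{i_t}(X_0)$ minus its mean. So $e_t$ has conditional mean zero, and

$$
\mathbb E\|e_t\|^2\le L^2\,\mathbb E\|X_t-X_0\|^2\le a^2tQ. \tag{11}
$$

Cross terms with $e_t$ vanish in expectation. Hence (3) and (11) give

$$
q_{t+1}=\frac{\mathbb E\|(X_0-X_t)/\eta+g_t\|^2+\mathbb E\|e_t\|^2}{t+1}
\le q_t+\mathbb E\|g_t\|^2+a^2Q .
$$

This also holds for $t=0$, since $q_1=\|g_0\|^2$. Summing up to the index where the maximum is attained yields $Q\le G+ma^2Q$. By (10), and then by (11) with $\sum_{t<m}t\le m^2/2$,

$$
G\ \ge\ (1-ma^2)Q\ \ge\ 2m^2a^3Q\ \ge\ 4a\sum_{t=0}^{m-1}\mathbb E\|e_t\|^2 .
$$

Now apply (1) to each step, take expectations and sum:

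$$
\mathbb EF(X_m)-F(X_0)\le-\eta G+\frac{\eta a}2\Big(G+\sum_{t=0}^{m-1}\mathbb E\|e_t\|^2\Big)
\le-\eta G+\frac\eta2\Big(a+\frac14\Big)G .
$$

Condition (10) implies $a^2+2a^3\le1$, so $a<3/4$. The right side is therefore at most $-\eta G/2$. ∎

## Proof of Theorem 1

In case (ii), the smallest eigenvalue of $\nabla^2F$ is continuous, avoids $(-\mu,\mu)$, and is nonnegative at the minimizer $X^*$. It is therefore at least $\mu$ everywhere, which gives $c_s\ge\mu$.

In both cases, then, every step size satisfies $\eta_s\le1/(m\lambda)$. For $a=L\eta_s$, condition (5) gives

$$
ma^2+2m^2a^3\le\frac1m\Big(\frac{L^2}{\lambda^2}+\frac{2L^3}{\lambda^3}\Big)\le1 .
$$

The history before epoch $s$ determines $\tilde X^s$ and $\eta_s$. Apply Lemma 1 conditionally on that history, take expectations, and sum over $s$. Since $\Gamma\le\eta_s/2$ on every run,

$$
\mathbb E\Big[\Gamma\sum_{s=0}^{S-1}\sum_{t=0}^{m-1}\|\nabla F(X_t^s)\|^2\Big]\le F(\tilde X^0)-\mathbb EF(\tilde X^S).
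$$

The only possible output missing from this sum is the last iterate $\tilde X^S$. Since $a<1$, we have $\Gamma\le1/(2L)$, and (2) gives

$$
\mathbb E\big[\Gamma\,\|\nabla F(\tilde X^S)\|^2\big]\le\mathbb EF(\tilde X^S)-F(X^*).
$$

Adding the two inequalities and dividing by $T$ proves (6). The rate in (7) follows from $\gamma_S\le\Gamma$. The lower bound on $\gamma_S$ follows from (4) and $|c_s|\le L$. ∎

## Remarks on the Original Statement

Nothing in this section is used in the proofs above. Each of the three examples is one-dimensional, satisfies (8) with $\lambda=\epsilon$, and violates the bound

$$
\mathbb E|F'(X_{\rm out})|^2\le\frac{\Delta}{T\min_s\phi(\eta_s)}. \tag{12}
$$

**(a) Smoothness of $F$ alone is insufficient.** Let $F(x)=-\cos x$ and $f_{1,2}=F\pm Kx^2/2$. Take $L=\epsilon=S=1$, $m=5$ and $\eta_0=1/5$, so that $\phi(\eta_0)>0$. Start at a small $x_0>0$. Since $x_1\ne x_0$, we can choose $K$ so that $x_2=\pi/2$ whenever $i_1=1$. The left side of (12) is then at least $1/10$, while the right side tends to $0$ with $x_0$.

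**(b) The first step size must be restricted.** Let $F(x)=-\cos10x$, with $N=m=S=1$, $L=100$, $\epsilon=10^4$ and $\eta_0=1/4$. As $x_0\to0$, the left side of (12) is asymptotic to $(2400x_0)^2$, and the right side to $800x_0^2$.

**(c) The minimum cannot be taken along an arbitrary single run.** Take $S=2$, $\epsilon=1/100$, $m$ large, $\eta_0=1/(m\epsilon)$ and $N=8m$. Let $F(x)=\cos x$, $f_1=F-\frac32x^2$, $f_2=F+\frac32x^2$, and $f_i=F$ otherwise. Thus $L=4$ and $\Delta\le2$.

With probability at least $1/2$, the indices $1$ and $2$ are never drawn. Each step is then $x\mapsto x+\eta_s\sin x$, an increasing bijection of $[0,\pi]$. Choose $x_0$ so that on these runs the first epoch ends at $\pi/2$. From $\epsilon^{-1}\sin x_0\le\pi/2\le e^{1/\epsilon}x_0$ and $\sin x_0\ge2x_0/\pi$ we obtain

$$
e^{-1/\epsilon}\le\sin x_0\le\pi\epsilon/2 .
$$

Hence $|c_1|\ge2/\pi-\epsilon$ and $\eta_1\le\pi/(2m)$. On these runs,

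$$
\sum_{t=0}^m\sin^2x_t^1\ge\sum_{t=0}^m\cos^2\frac{t\pi}{2m}=\frac{m+1}2,
$$

so the left side of (12) exceeds $1/8$.

Now consider the run that always draws index $1$. In the first epoch, $d_t=x_t-x_0$ is nonnegative and satisfies $d_{t+1}\ge(1+2\eta_0)d_t+\eta_0\sin x_0$. Therefore

$$
d_m\ge\tfrac12e^{-1/\epsilon}\big((1+2\eta_0)^m-1\big)\longrightarrow\sinh(1/\epsilon)>1/\epsilon\qquad(m\to\infty).
$$

For large $m$ this gives $|c_1|\le2\epsilon$, so both step sizes lie in $[1/(3m\epsilon),1/(m\epsilon)]$ and $\phi(\eta_s)\ge\eta_s/4$. Evaluated on this run, the right side of (12) is at most $12\epsilon<1/8$.

**Continuity of the Hessian.** Suppose, as in the original statement, that $\nabla F$ is bounded. Suppose also that $F$ is twice differentiable, not necessarily continuously, with all Hessian eigenvalues of magnitude at least $\mu>0$. Choose $P$ with $\|P\|>\sup\|\nabla F\|$. The function

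$$
X\mapsto\|\nabla F(X)-P\|+\frac\mu2\sqrt{1+\|X\|^2}
$$

is differentiable and coercive, so it has a critical point. But the gradient of its first term has norm at least $\mu$, while that of its second term has norm below $\mu/2$, a contradiction. A bounded gradient thus forces $\mu=0$, which is case (i). Case (ii) is non-vacuous because Theorem 1 does not assume a bounded gradient.
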